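# Optimal Error Bounds for Learning with Class-Conditional Multi-Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label annotation is often wrong in several places at once. Xie and Huang modelled this as class-conditional multi-label noise (CCMN) and bounded the estimation error of an unbiased ranking loss. Their bound pays for the noise twice, once for each label of a pair. We show that the second payment disappears when there are enough labels. Let $q$ be the number of labels and $\nu$ the average variance inflation of a corrected label. For every function class and every bounded Lipschitz pairwise surrogate, we give an estimator in whose error bound the noise multiplies the Rademacher complexity by $\sqrt\nu+\nu/\sqrt q$ and the confidence term by $1+\nu/q$. Both factors are minimax optimal, in particular for the hinge and least square losses. Minimizing the unbiased loss provably does not attain this rate. The result extends to label interactions of any order and improves the guarantee for partial multi-label learning.

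## 1 Introduction

Training labels are rarely clean. When the chance of an error depends only on the true label, the standard remedy is to minimize a corrected loss whose expectation is the clean loss [9]. Xie and Huang [17] carried this idea to multi-label data, where label $j$ is flipped with probability $\rho_+^j$ if it is relevant and $\rho_-^j$ if it is not.

Their main bound [17, Theorem 4] concerns a pairwise ranking surrogate $\phi$ bounded by $\Theta$. With the loss averaged over label pairs, it states that with probability at least $1-\delta$,

$$
R(\hat f)-\min_{f\in\mathcal F^q}R(f)\le 8K_\rho\,\mathfrak R_n(\mathcal F)+4\mu\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1}
$$

Write $\kappa=\max_j(1-\rho_+^j-\rho_-^j)^{-1}$. Then $\mu\ge\kappa^2$. The Lipschitz constant $K_\rho$ of the corrected loss also grows like $\kappa^2$ for the hinge and least square losses. So (1) asks for $\kappa^4$ times as many examples as learning from clean labels.

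The proof of (1) treats each pair separately. However, the second-order noise terms of different pairs are uncorrelated, so they partly cancel. We use this cancellation to prove, for every $K$-Lipschitz $\phi$,

$$
R(\hat f)-\inf_{f\in\mathcal F^q}R(f)\le CK\Big(\sqrt\nu+\frac{\nu}{\sqrt q}\Big)\mathfrak R_n(\mathcal F)+C\Theta\Big(1+\frac\nu q\Big)\sqrt{\frac{\ln(4/\delta)}n}. \tag{2}
$$

Here $C$ is an absolute constant, and $\nu\le1+\kappa^2/4$ is defined in Section 3. The table compares the noise factors for the hinge loss, up to constants, when all labels have the same rates.

| Noise | Both terms of (1) | First term of (2) | Second term of (2) |
|---|---|---|---|
| Symmetric | $\kappa^2$ | $\kappa+\kappa^2/\sqrt q$ | $1+\kappa^2/q$ |
| One-sided | $\kappa^2$ | $\sqrt\kappa+\kappa/\sqrt q$ | $1+\kappa/q$ |

The contributions are the following.

- We prove (2) for arbitrary function classes, with no extra logarithmic factor. It is a case of a theorem for losses that couple any fixed number of labels (Theorem 1).
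- We prove a lower bound that matches it in the number of labels, the noise rates, the class complexity, the sample size and the confidence (Theorem 2).
- We show that a new estimator is necessary: unbiased risk minimization can lose the factor $\kappa^2$ however large $q$ is (Theorem 3).

## 2 Related Works

Natarajan et al. [9] analysed unbiased losses for binary class-conditional noise. Van Rooyen and Williamson [15] extended the method to general invertible corruptions. For multi-label data, the closest work is [17], which treats the hamming and ranking losses. Schultheis and Babbar [11] derived unbiased estimators of non-decomposable losses under missing labels and studied their bias–variance trade-off. Li et al. [6] studied the estimation of the noise rates.

For partial multi-label learning, Wang et al. [16] avoid estimating the noise rates. They use the fact that a *symmetric* surrogate, one with $\phi(t)+\phi(-t)$ constant, reduces the ranking risk to single-label terms. For such surrogates and classes of complexity $O(n^{-1/2})$, their bound already has the factor $\sqrt\kappa$. The reduction does not apply to the hinge, least square or logistic loss. We know of no earlier bound for these losses in which the noise factor decreases with $q$, and of no matching lower bound.

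Our tools are known. The variance calculation is a Hoeffding decomposition [5]. The idea of placing a robust mean estimator on each link of a generic chain is due to Bartl and Mendelson [1], and we use Catoni's estimator [3] on the links. The chains come from Talagrand's majorizing measure theorem [13] and the Bednorz–Latała theorem [2]. The lower bounds use the methods of Assouad and Le Cam [14]. What we add is the averaging over label blocks whose size is matched to the noise, and the hard instances.

## 3 Formulation of the Problem

We code label vectors as $y\in\{0,1\}^q$. Examples $(x_i,y_i)$, $i\in[n]$, are drawn i.i.d., and the learner sees $(x_i,\tilde y_i)$. Given $(x,y)$, the labels are flipped independently, with

$$
\Pr(\tilde y_j=0\mid x,y)=\rho_+^j\ \text{ if }y_j=1,\qquad \Pr(\tilde y_j=1\mid x,y)=\rho_-^j\ \text{ if }y_j=0 .
$$

As in [17], the rates are known and $\rho_+^j+\rho_-^j<1$. Put

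$$
\kappa_j=\frac1{1-\rho_+^j-\rho_-^j},\qquad Z_j=\kappa_j(\tilde y_j-\rho_-^j),\qquad v_j=\kappa_j^2\max_{\pm}\rho_\pm^j(1-\rho_\pm^j).
$$

Given $(x,y)$, the corrected label $Z_j$ has mean $y_j$ and variance at most $v_j$. Our bounds depend on the noise through

$$
\nu=1+\frac1q\sum_{j=1}^qv_j\qquad\text{and}\qquad\lambda=1+\frac\nu q .
$$

Thus they involve the average label, whereas (1) involves the worst one.

Let $\mathcal F$ be a class of functions with values in a closed interval, possibly $\mathbb R$. Its Rademacher complexity is

$$
\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i),
$$

which we assume finite. A classifier is a tuple $f=(f_1,\dots,f_q)\in\mathcal F^q$, and its clean risk is $R(f)=\mathbb E\,L(f(x),y)$. We make the usual measurability assumptions. The symbol $\operatorname{Av}$ denotes a uniform average, $C$ an absolute constant, and $C_r$ a constant depending only on $r$.

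## 4 Learning with CCMN at the Optimal Rate

We first describe the losses and tools. We then construct the estimator and apply it to the ranking loss. Proofs are in the appendix.

### 4.1 Preliminaries

We identify a function of binary labels with its multilinear polynomial, so that it can be evaluated at $Z$.

**Definition 1.** Let $1\le p\le r\le q$. A loss has *order* $r$ and *degree* $p$ if

$$
L(a,y)=\operatorname{Av}_{S\subseteq[q],\,|S|=r}\ \ell_S(a,y),
$$

where each $\ell_S$ depends only on the scores and labels indexed by $S$, has degree at most $p$ in $y$, and satisfies, for binary $y$,

$$
|\ell_S(a,y)|\le\Theta,\qquad|\ell_S(a,y)-\ell_S(a',y)|\le K\sum_{j\in S}|a_j-a_j'| .
$$

These conditions are needed only on the score interval, since clipping the scores extends them to $\mathbb R$.

The hamming surrogate of [17] has $r=p=1$. The ranking surrogate is

$$
L_\phi(a,y)=\binom q2^{-1}\sum_{j\ne k}y_j(1-y_k)\,\phi(a_j-a_k).
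$$

It has $r=p=2$ when $\phi$ is $K$-Lipschitz with values in $[0,\Theta]$ on the interval of score differences. Up to normalization, the unbiased loss of [17] is $L_\phi(a,Z)$.

For $U\subseteq\mathbb R^N$, let $b(U)=\mathbb E\sup_{a\in U}\sum_i\sigma_ia_i$. Let $g(U)$ be the same quantity with standard Gaussians in place of the signs. We use two published results.

**Fact 1** (Bednorz and Latała [2]). If $b(U)<\infty$, then $U\subseteq U_1+U_2$ for some sets with $\sup_{a\in U_1}\|a\|_1\le Cb(U)$ and $g(U_2)\le Cb(U)$.

**Fact 2** (Talagrand [13]). Every finite $U\subseteq\mathbb R^N$ has subsets $U_s$, $s\ge0$, with $|U_s|\le2^{2^s}$ and $U_s=U$ for large $s$, such that
$$
\max_{a\in U}\sum_{s\ge0}2^{s/2}\operatorname{dist}_2(a,U_s)\le Cg(U).
$$

### 4.2 General Case

A *block* is a set $J\subseteq[q]$ of size

$$
m=\min\{q,\lceil r\nu\rceil\}.
$$

Throughout, $S$ ranges over sets of size $r$. Let $L_J=\operatorname{Av}_{S\subseteq J}\ell_S$, so that $L=\operatorname{Av}_JL_J$. Define

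$$
\Pi_S=\sum_{T\subseteq S,\ |T|\le p}\ \prod_{j\in T}\frac{4rv_j}m,\qquad
\bar\Pi_J=\operatorname{Av}_{S\subseteq J}\Pi_S,\qquad
w_{J,j}^2=rK^2\operatorname{Av}_{S\subseteq J}\mathbf 1[j\in S]\,\Pi_S .
$$

**Lemma 1.** *Given $(x,y)$, for all score vectors $a,a'$, we have $\mathbb E\,L_J(a,Z)=L_J(a,y)$ and*

$$
\mathbb E\,L_J(a,Z)^2\le\Theta^2\bar\Pi_J,\qquad
\mathbb E\big(L_J(a,Z)-L_J(a',Z)\big)^2\le\sum_{j\in J}w_{J,j}^2(a_j-a_j')^2 .
$$

*Moreover,*

$$
\sum_{j\in J}w_{J,j}\le rK\sqrt{m\bar\Pi_J},\qquad\operatorname{Av}_J\bar\Pi_J\le C_r\lambda^p,\qquad m\lambda\le(r+2)\nu .
$$

Larger blocks cancel more noise, but their complexity grows like $\sqrt m$. Our choice of $m$ balances the two effects.

Let $u=\ln(4/\delta)$ and $s_0=\lceil\log_2u\rceil$. The estimator is built in four steps. The first three do not look at the labels.

1. **Trimming.** Let $k=\min\{n,\lfloor\sqrt{2nu}\rfloor\}$ and $\mathcal F_I=\{(f(x_i))_{i\in I}:f\in\mathcal F\}$. Choose $I\subseteq[n]$ of size $n-k$ that minimizes $b(\mathcal F_I)$, and call the minimum $b_*$.

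2. **Rounding.** Choose a finite set $V\subseteq\mathbb R^I$ and a map $\pi:\mathcal F\to V$ with
$$
g(V)\le Cb_*,\qquad\sum_{i\in I}|f(x_i)-(\pi f)_i|\le Cb_*\quad\text{for all }f\in\mathcal F. \tag{3}
$$
To do so, take a finite $b_*$-net in $\ell_1$ of the bounded set $U_2$ from Fact 1. If $b_*=0$, then $\mathcal F_I$ is a single point, and we take $V=\mathcal F_I$.

3. **Chaining.** For each block, give $V^J$ the Euclidean metric
$$
d_J(a,a')^2=\sum_{j\in J}w_{J,j}^2\|a_j-a_j'\|_2^2 .
$$
Apply Fact 2, and let $a^s$ be a point nearest to $a$ in the $s$-th subset.

4. **Robust summation.** Let $\psi(z)=\operatorname{sgn}(z)\ln(1+|z|+z^2/2)$. For $X\in\mathbb R^I$ and $D>0$, define
$$
\Sigma_{s,D}(X)=2^{-s/2}D\sum_{i\in I}\psi\big(2^{s/2}X_i/D\big),\qquad\Sigma_{s,0}=0 .
$$
For $a\in V^J$, put $X_i(a)=L_J((a_{ji})_{j\in J},Z_i)$ and
$$
\widehat S_J(a)=\Sigma_{s_0,\,\Theta\sqrt{n\bar\Pi_J}}\big(X(a^{s_0})\big)+\sum_{s>s_0}\Sigma_{s,\,d_J(a^s,a^{s-1})}\big(X(a^s)-X(a^{s-1})\big).
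$$

The risk estimate is

$$
\widehat R(f)=\frac1n\operatorname{Av}_J\widehat S_J\big((\pi f_j)_{j\in J}\big).
$$

It takes finitely many values. Let $\hat f$ minimize it over $\mathcal F^q$.

**Theorem 1.** *Let $L$ have order $r$ and degree $p$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F^q}|\widehat R(f)-R(f)|\le C_r\left(K\sqrt{\nu\lambda^{p-1}}\ \mathfrak R_n(\mathcal F)+\Theta\sqrt{\frac{\lambda^p\ln(4/\delta)}n}\right).
$$

*On the same event, $R(\hat f)-\inf_{\mathcal F^q}R$ is at most twice the right-hand side.*

If $q\ge\nu$, then $\lambda\le2$. A loss of any fixed order then has the same noise factor as a single label, and its confidence term is that of clean data. Since the estimate is uniform, one may also minimize it over any subclass of $\mathcal F^q$, such as networks with shared layers.

### 4.3 Dependent Case

We now turn to the ranking surrogate, called the dependent case in [17].

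**Corollary 1.** *For $L_\phi$, the bound (2) holds with probability at least $1-\delta$. If $\phi(t)+\phi(-t)=2\phi(0)$ for all $t$, its two noise factors can be replaced by $\sqrt\nu$ and $\sqrt{1+\nu/q}$.*

The first statement is Theorem 1 with $r=p=2$. For symmetric $\phi$, the loss of a pair equals
$$
(y_j-y_k)\phi(a_j-a_k)+2\phi(0)y_k(1-y_j).
$$
The last term does not depend on the scores, so we drop it and apply Theorem 1 with $p=1$. Consistency results for the ranking loss [4, 17] compare clean risks, so they apply to our classifier as well.

The proof of Theorem 1 only needs any $2p$ flips to be independent. The bound (1) needs only pairwise independence. Under that weaker assumption, our proof with $m=2$ gives the factor $\nu^{p/2}$ in both terms.

The next theorem shows that the rates cannot be improved.

**Theorem 2.** *Let all labels share an arbitrary pair of noise rates. Let $q\ge2$, $d\ge1$, $n\ge1$ and $0<\delta\le1/8$.*

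*(a) Suppose that $0\le\phi(t)<\phi(0)\le\phi(-t)$ for some $t>0$. Set $p=1$ if $\phi(t)+\phi(-t)=2\phi(0)$, and $p=2$ otherwise. There is a class $\mathcal F$ with values in $\{0,t\}$ and $\mathfrak R_n(\mathcal F)\le2t\sqrt{d/n}$ that has the following property for the loss $L_\phi$. For every learner with output $\hat f\in\mathcal F^q$, there is a distribution under which, with probability greater than $\delta$,*

$$
R(\hat f)-\min_{\mathcal F^q}R\ge c\min\left\{1,\ \sqrt{\frac{\nu\lambda^{p-1}d}n}+\sqrt{\frac{\lambda^p\ln(1/\delta)}n}\right\}. \tag{4}
$$

*Here $c>0$ depends only on $\phi(0)$ and $\phi(\pm t)$.*

*(b) Let $3\le p\le q$ and $n\ge qd\lambda^{2p-2}$. The same conclusion holds for some loss of order and degree $p$, with $K=\Theta=t=1$ and with $c$ depending only on $p$.*

Part (a) applies with $p=2$ to the hinge loss ($t=2$) and to the least square, logistic and exponential losses ($t=1$). It applies with $p=1$ to the sigmoid loss. So both statements of Corollary 1 are sharp.

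One might hope to obtain (2) by a better analysis of the estimator in [17]. This is impossible.

**Theorem 3.** *Let $\phi$ be the hinge loss, let $q$ be even, and let all noise rates equal $\rho$, with $\kappa=(1-2\rho)^{-1}\ge40$. For $n\ge C\kappa^4$, there are a distribution and a class with values in $[-1,2]$ and $\mathfrak R_n(\mathcal F)\le C/\sqrt n$ such that every minimizer $\tilde f\in\mathcal F^q$ of $\sum_iL_\phi(f(x_i),Z_i)$ satisfies*

$$
\mathbb E\,R(\tilde f)-\min_{\mathcal F^q}R\ge\frac{\kappa^2}{3200\sqrt n}.
$$

On this instance, our estimator has error $O(\kappa/\sqrt n)$ at fixed confidence once $q\ge\kappa^2$.

We do not claim that the general estimator is efficiently computable. For convex surrogates and linear models, the unbiased gradient method used for binary labels in [9] attains the same noise factor.

**Proposition 1.** *Let $\|x\|_2\le1$ and $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_2\le W\}$. Let $\phi$ be convex and $K$-Lipschitz on $[-2W,2W]$. One pass of averaged projected stochastic gradient descent on $L_\phi(f(x),Z)$ has expected excess risk at most $8KW\sqrt{\nu\lambda/n}$.*

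## 5 Partial Multi-Label Learning with CCMN

In partial multi-label learning (PML), the candidate set contains all relevant labels, and an irrelevant label $j$ enters it with probability $\rho^j$. Thus $\rho_+^j=0$ and $v_j=\rho^j/(1-\rho^j)$. Substituting into Corollary 1 and Theorem 2 gives the following.

**Corollary 2.** *For PML, the bound (2) holds with*

$$
\nu=\frac1q\sum_{j=1}^q\frac1{1-\rho^j}.
$$

*For equal rates, it is minimax optimal for the hinge and least square losses in the sense of Theorem 2.*

Suppose that all rates equal $\rho$, that $q\ge1/(1-\rho)$, and that $\mathfrak R_n(\mathcal F)=O(\sqrt{d/n})$. To reach error $\varepsilon$ with probability $1-\delta$, the bounds (1) and (2) require sample sizes of order

$$
\frac{d+\ln(1/\delta)}{(1-\rho)^4\varepsilon^2}\qquad\text{and}\qquad\frac d{(1-\rho)\varepsilon^2}+\frac{\ln(1/\delta)}{\varepsilon^2},
$$

respectively. The same statements hold for missing labels, where $\rho_-^j=0$.

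## 6 Conclusion

We have determined the minimax cost of class-conditional multi-label noise for pairwise surrogates. For non-symmetric surrogates, noise multiplies the complexity part of the sample size by $\nu+\nu^2/q$. For symmetric surrogates the factor is $\nu$. Unbiased risk minimization can miss the optimal rate by an unbounded factor. Our lower bounds concern equal noise rates across labels and learners that output a member of the class. Sharp rates for very unequal noise, and efficient optimal estimators for general classes, remain open.

## A Proof for Lemma 1

Write $Z=y+\xi$ and $\xi^T=\prod_{j\in T}\xi_j$. The monomials $\xi^T$ are orthogonal, and $\mathbb E(\xi^T)^2\le\prod_{j\in T}v_j$.

Let $h_S$ be multilinear of degree at most $p$ in the labels of $S$, with $|h_S|\le D_S$ on binary inputs. Then

$$
h_S(Z)=\sum_{T\subseteq S,\ |T|\le p}\partial_Th_S(y)\,\xi^T ,
$$

which proves unbiasedness. Each $\partial_Th_S(y)$ is a signed sum of $2^{|T|}$ values of $h_S$ at binary inputs, so $|\partial_Th_S(y)|\le2^{|T|}D_S$.

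A uniform $S\subseteq J$ contains a given $T\subseteq J$ with probability at most $(r/m)^{|T|}$. By orthogonality and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E\big(\operatorname{Av}_{S\subseteq J}h_S(Z)\big)^2
&\le\sum_{T\subseteq J,\,|T|\le p}\Big(\operatorname{Av}_{S\subseteq J}\mathbf 1[T\subseteq S]\,D_S\Big)^2\prod_{j\in T}4v_j\\
&\le\sum_{T\subseteq J,\,|T|\le p}\Big(\operatorname{Av}_{S\subseteq J}\mathbf 1[T\subseteq S]\,D_S^2\Big)\prod_{j\in T}\frac{4rv_j}m
=\operatorname{Av}_{S\subseteq J}D_S^2\,\Pi_S .
\end{aligned}
$$

The first moment bound follows by taking $h_S=\ell_S(a,\cdot)$ and $D_S=\Theta$. The second follows by taking $h_S=\ell_S(a,\cdot)-\ell_S(a',\cdot)$ and $D_S^2=rK^2\sum_{j\in S}(a_j-a_j')^2$.

Since $\sum_jw_{J,j}^2=r^2K^2\bar\Pi_J$, Cauchy–Schwarz gives the bound on $\sum_jw_{J,j}$.

By Maclaurin's inequality, the average of $\prod_{j\in T}v_j$ over all $T\subseteq[q]$ of size $l$ is at most $\nu^l$. Also $\nu/m\le\max\{1,\nu/q\}\le\lambda$. Hence

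$$
\operatorname{Av}_J\bar\Pi_J\le\sum_{l=0}^p\binom rl\Big(\frac{4r\nu}m\Big)^l\le(1+4r)^r\lambda^p .
$$

Finally, $m\lambda=m+m\nu/q\le(r+1)\nu+\nu$. ∎

## B Proof for Theorem 1

We compare $\widehat R$ with the clean empirical risk $R_n(f)=\frac1n\sum_iL(f(x_i),y_i)$, and then compare $R_n$ with $R$. Write $\mathfrak R_n=\mathfrak R_n(\mathcal F)$.

**Step 1: the trimmed sample.** Let $\mathcal A$ be the set of instance sequences with $b(\mathcal F_{[n]})\le2n\mathfrak R_n$. Since $b\ge0$, Markov's inequality gives $\Pr(\mathcal A)\ge1/2$.

Let $H$ be the Hamming distance from $(x_1,\dots,x_n)$ to $\mathcal A$. The lower tail of McDiarmid's inequality [8] gives $\mathbb EH\le\sqrt{n\ln2/2}$. The upper tail then gives $H\le\sqrt{2nu}$ with probability at least $1-e^{-u}$.

On this event, the sample agrees with a member of $\mathcal A$ in at least $n-k$ positions. Deleting coordinates cannot increase $b$, by Jensen's inequality. Therefore

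$$
b_*\le2n\mathfrak R_n . \tag{5}
$$

**Step 2: one robust sum.** Let $X_i$ be independent with $\sum_i\mathbb EX_i^2\le D^2$, and put $\alpha=2^{s/2}/D$. Since $e^{\pm\psi(z)}\le1\pm z+z^2/2$,

$$
\mathbb E\exp\Big(\pm\alpha\big(\Sigma_{s,D}(X)-\textstyle\sum_i\mathbb EX_i\big)\Big)\le e^{\alpha^2D^2/2}.
$$

Markov's inequality gives

$$
\Pr\Big(\big|\Sigma_{s,D}(X)-\textstyle\sum_i\mathbb EX_i\big|>z\,2^{s/2}D\Big)\le2e^{-(z-1/2)2^s}. \tag{6}
$$

If $D=0$, the sum has no error.

**Step 3: one block.** Condition on all $(x_i,y_i)$. Then $I$, $V$, $\pi$ and the chains are fixed, and the vectors $Z_i$ are independent. By Lemma 1, every robust sum in $\widehat S_J$ satisfies the hypothesis of Step 2. As $a$ ranges over $V^J$, at most $4^{2^s}$ different sums occur at level $s$.

Let $\Xi_J$ be the largest ratio of the error of such a sum to its value of $2^{s/2}D$. Since $2^{s_0}\ge u\ge1$, (6) gives, for $z\ge0$,

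$$
\Pr(\Xi_J>4+z)\le\sum_{s\ge s_0}2\cdot4^{2^s}e^{-(7/2+z)2^s}\le e^{-zu}.
$$

In particular, $\mathbb E(\Xi_J-5)_+\le e^{-u}$.

In the metric $d_J$, the product set $V^J$ has Gaussian width $g(V)\sum_jw_{J,j}$. Fact 2, the triangle inequality, (3) and Lemma 1 give

$$
\sum_{s>s_0}2^{s/2}d_J(a^s,a^{s-1})\le CrKb_*\sqrt{m\bar\Pi_J}.
$$

The quantities estimated along a chain telescope, and $2^{s_0}\le2u$. Hence, for all $a\in V^J$,

$$
\Big|\widehat S_J(a)-\sum_{i\in I}L_J\big((a_{ji})_j,y_i\big)\Big|\le\Xi_JB_J,\qquad
B_J=C\sqrt{\bar\Pi_J}\,\big(\Theta\sqrt{nu}+rK\sqrt m\,b_*\big).
$$

**Step 4: averaging the blocks.** The numbers $B_J$ are fixed under the conditioning. By Markov's inequality,
$$
\operatorname{Av}_JB_J(\Xi_J-5)_+\le\operatorname{Av}_JB_J
$$
with probability at least $1-e^{-u}$. On this event, $\operatorname{Av}_J\Xi_JB_J\le6\operatorname{Av}_JB_J$.

By (3), replacing each $\pi f_j$ by $f_j$ changes the clean sum over $I$ by at most $CrKb_*$. The discarded examples contribute at most $k\Theta$. Using Jensen's inequality and Lemma 1,

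$$
\begin{aligned}
\sup_f|\widehat R(f)-R_n(f)|&\le\frac{6\operatorname{Av}_JB_J+CrKb_*+k\Theta}n\\
&\le C_r\Big(K\sqrt{\nu\lambda^{p-1}}\,\frac{b_*}n+\Theta\sqrt{\frac{\lambda^pu}n}\Big).
\end{aligned} \tag{7}
$$

**Step 5: the clean risk.** Maurer's inequality [7] states that, for functions $h_i$ that are $\Lambda$-Lipschitz in the Euclidean norm,

$$
\mathbb E\sup_f\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).
$$

Each $\ell_S$ depends on $r$ scores and is $K\sqrt r$-Lipschitz. Symmetrization and McDiarmid's inequality therefore give, with probability at least $1-2e^{-u}$,

$$
\sup_f|R_n(f)-R(f)|\le2\sqrt2\,r^{3/2}K\mathfrak R_n+\Theta\sqrt{2u/n}. \tag{8}
$$

The total failure probability in (5), (7) and (8) is at most $4e^{-u}=\delta$. Together they prove the uniform bound. The bound for $\hat f$ follows because $\hat f$ minimizes $\widehat R$. ∎

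## C Proof for Theorem 2

Write $v=\nu-1$. Replacing $y$ by $1-y$ and $a$ by $t-a$ preserves $L_\phi$ and swaps the two noise rates. So we may assume $v=\kappa^2\rho_-(1-\rho_-)$. In part (b) we are free to choose the loss, so the same reduction applies.

### Part (a)

**Step 1: the class.** Put $\Theta=\phi(-t)$ and

$$
\gamma=\begin{cases}\phi(0)-\phi(t),&p=1,\\[2pt] \tfrac12|\phi(t)+\phi(-t)-2\phi(0)|,&p=2,\end{cases}
\qquad c_0=\frac\gamma{16\Theta}.
$$

Split the labels into sets $A$ and $B$ with $|B|=\max\{1,\lfloor c_0q\rfloor\}$. Then $c_0q/2\le|B|\le q/2$.

The instances are an anchor $x_0$ and $2d$ main points $(l,\omega)\in[d]\times\{0,1\}$. The class $\mathcal F$ consists of $f_*=t\,\mathbf 1[x=x_0]$ and the functions $f_s$, $s\in\{0,1\}^d$, defined by

$$
f_s(x_0)=0,\qquad f_s(l,\omega)=t\,\mathbf 1[s_l=\omega].
$$

Massart's finite class lemma [12] gives $\mathfrak R_n(\mathcal F)\le2t\sqrt{d/n}$.

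Each main point has mass $\beta/(2d)$. The anchor has mass $1-\beta$, and its relevant labels are exactly $A$. Fix a constant $\beta\in(0,1)$ with

$$
(1-\beta)(\phi(0)-\phi(t))\,c_0/4\ge\beta\Theta .
$$

Call a classifier *regular* if it uses $f_*$ exactly for the labels in $A$. Suppose that $w$ labels violate this rule, and repair them in any fixed way. At the anchor, at least $w|B|/2\ge wc_0q/4$ pairs each gain at least $\phi(0)-\phi(t)$. At a main point, at most $wq$ pairs each lose at most $\Theta$. So the repair does not increase the risk.

We may therefore assume that the learner outputs a regular classifier. Such a classifier is described by an array $s\in\{0,1\}^{B\times[d]}$.

**Step 2: the distributions.** Let $0<\varepsilon\le1/2$ and $\theta\in\{0,1\}^{B\times[d]}$. At the point $(l,\omega)$, draw a hidden bit $\eta$. It is uniform if $p=2$ and equal to $1$ if $p=1$. All labels in $A$ equal $\eta$. Call $j\in B$ *active* if $\mathbf 1[\theta_{jl}=\omega]=\eta$. We use two families.

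- *Separate family.* The array $\theta$ is arbitrary. Given $\eta$, the labels in $B$ are independent. An active label is relevant with probability $\varepsilon$, and an inactive label is irrelevant.
- *Common family.* Here $\theta_{jl}=\theta_l$ for all $j$, and all labels in $B$ are equal. They are relevant with probability $1/2+\varepsilon$ if active and $1/2$ otherwise.

**Step 3: the risk gap.** For $k\in A$ and $j\in B$, raising the score of $j$ from $0$ to $t$ at a main point changes the loss of the pair by

$$
y_j\big(\phi(t)-\phi(0)\big)+y_k\big(\phi(-t)-\phi(0)\big)-y_jy_k\big(\phi(t)+\phi(-t)-2\phi(0)\big).
$$

In both families, the expectations of this quantity at $(l,\theta_{jl})$ and $(l,1-\theta_{jl})$ differ by $\gamma\varepsilon$ in absolute value. Indeed, if $p=2$, then $\mathbb Ey_j$ and $\mathbb Ey_k$ agree at the two points, while $\mathbb Ey_jy_k$ differs by $\varepsilon/2$. If $p=1$, the last term vanishes and $\mathbb Ey_j$ differs by $\varepsilon$.

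So the pairs between $A$ and $B$ favour an array $s^\theta$. It equals $\theta$ or $1-\theta$, and which one depends only on $\phi$. Correcting one bit of $s$ towards $s^\theta$ lowers their contribution to $\binom q2R$ by

$$
\frac{\beta|A|\gamma\varepsilon}{2d}\ge\frac{\beta q\gamma\varepsilon}{4d}.
$$

Two labels in $B$ disagree with probability at most $2\varepsilon$. Hence the same correction raises the contribution of pairs inside $B$ by at most

$$
\frac\beta d(|B|-1)\,2\varepsilon\Theta\le\frac{\beta q\gamma\varepsilon}{8d}.
$$

Let $\operatorname{err}(s)$ be the fraction of bits in which $s$ differs from $s^\theta$. Summing over those bits gives

$$
R(s)-\min R\ge c\,\varepsilon\operatorname{err}(s). \tag{9}
$$

**Step 4: the information in one example.** For discrete laws, write

$$
H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.
$$

Then $H^2\le\Delta\le\min\{2,2H^2\}$ and $\Delta(P,Q)\le\chi^2(P\|Q)$. Also, $H^2$ is jointly convex and is subadditive over products.

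Let $P_0$ and $P_1$ be the laws of a noisy label given the clean values $0$ and $1$. Then $\chi^2(P_1\|P_0)=1/v$, read as $\infty$ if $v=0$. Consequently, any two products of at most $q$ mixtures of $P_0$ and $P_1$ satisfy

$$
\Delta\le2\min\{1,q/v\}\le5/\lambda . \tag{10}
$$

Flip one free bit of $\theta$. This affects only two main points, of total mass at most $1/d$. Fix one of them. The flip reverses the activity of a *target*, which is one label in the separate family and all of $B$ in the common family.

Let $N_1$ and $N_0$ be the noisy laws of the target when it is active and inactive. In the separate family,
$$
\Delta(N_0,N_1)\le\chi^2(N_1\|N_0)=\varepsilon^2/v.
$$
In the common family, $N_0$ is the average of $P_0^{\otimes B}$ and $P_1^{\otimes B}$, and $N_1-N_0=\varepsilon(P_1^{\otimes B}-P_0^{\otimes B})$. So $\Delta(N_0,N_1)\le10\varepsilon^2/\lambda$ by (10).

If $p=1$, the two laws of the whole noisy vector are at $\Delta$-distance $\Delta(N_0,N_1)$. If $p=2$, let $M_\eta$ be the noisy law of the labels outside the target, given $\eta$. The two laws are

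$$
\tfrac12(M_1\otimes N_1+M_0\otimes N_0)\qquad\text{and}\qquad\tfrac12(M_1\otimes N_0+M_0\otimes N_1).
$$

Both their sum and their difference factorize, so their $\Delta$-distance equals

$$
\tfrac12\,\Delta(M_0,M_1)\,\Delta(N_0,N_1). \tag{11}
$$

By (10), $\Delta(M_0,M_1)\le5/\lambda$. Thus, for either value of $p$, at each affected point,

$$
H^2\le\frac{C\varepsilon^2}{v\lambda^{p-1}}\ \ \text{(separate)},\qquad H^2\le\frac{C\varepsilon^2}{\lambda^p}\ \ \text{(common)}. \tag{12}
$$

**Step 5: the complexity term.** Use the separate family if $v\ge1$, and the common family otherwise. In either case, (12) is at most $C\varepsilon^2/(\nu\lambda^{p-1})$. Take

$$
\varepsilon=c_1\min\Big\{1,\sqrt{\nu\lambda^{p-1}d/n}\Big\}
$$

with $c_1$ a small constant. For neighbouring values of $\theta$, the laws of the whole sample then have $H^2\le1/4$, and hence total variation distance at most $1/2$.

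Under the uniform prior, each bit of $s$ is therefore wrong with probability at least $1/4$. So some $\theta$ has $\mathbb E\operatorname{err}(s)\ge1/4$, which implies $\Pr(\operatorname{err}(s)\ge1/8)\ge1/7>\delta$. By (9), the excess risk is at least $c\varepsilon/8$ on this event.

**Step 6: the confidence term.** Use the common family with $\theta\equiv0$ and $\theta\equiv1$, and take

$$
\varepsilon=c_1\min\Big\{1,\sqrt{\lambda^p\ln(1/\delta)/n}\Big\}.
$$

For $\delta\le1/8$ we have $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. So by (12), for small $c_1$, the two laws of one example satisfy $H^2\le1$ and $2nH^2<\ln\frac1{4\delta}$.

Every array has $\operatorname{err}\ge1/2$ under at least one of the two hypotheses. By Le Cam's inequality, for one of them this happens with probability at least

$$
\tfrac14(1-H^2/2)^{2n}\ge\tfrac14e^{-2nH^2}>\delta .
$$

Apply (9) again. Taking the larger of the bounds from Steps 5 and 6 proves (4).

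*Remark.* For $q\ge6$, empty label sets can be excluded, as they are in [17]. Fix one label of $A$ to $1$ and another to $0$ at all main points. The remaining $|A|-2\ge q/2$ labels still give the gap in Step 3, and the other steps are unchanged.

### Part (b)

Drop the anchor and $f_*$, and set $t=\beta=1$. Split the labels into groups $A_1,\dots,A_{p-1},B$, each of size at least $q/(2p)$. If $S$ meets every group once and $S\cap B=\{j\}$, put

$$
\ell_S(a,y)=a_jy_j\bigoplus_{k\in S\setminus\{j\}}y_k .
$$

For all other $S$, put $\ell_S=0$.

Give all labels in $A_i$ the same uniform bit $\eta_i$, independently over $i$. Let $\eta=\bigoplus_i\eta_i$, and generate the labels of $B$ as in Step 2. The value of $\mathbb E[y_j\eta]$ differs by $\varepsilon/2$ between $(l,0)$ and $(l,1)$. The fraction of sets $S$ that meet every group is bounded below in terms of $p$. Hence (9) holds.

The factorization behind (11) shows that the noisy laws of $A_1\cup\dots\cup A_{p-1}$ given $\eta=0$ and given $\eta=1$ are at $\Delta$-distance at most $(5/\lambda)^{p-1}$. In the separate family, the other labels of $B$ add at most $q\varepsilon^2/v$ to $H^2(M_0,M_1)$. For the $\varepsilon$ of Step 5 and $n\ge qd\lambda^{2p-2}$, this is at most $\lambda^{1-p}$.

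Thus $\Delta(M_0,M_1)\le C_p\lambda^{1-p}$, and (11) gives (12) with a constant depending on $p$. Steps 5 and 6 complete the proof. ∎

## D Proof for Theorem 3

In this proof we use the unnormalized loss $\binom q2L_\phi$. Put $M=4800$, $\tau=\kappa^2/\sqrt n$ and $h=M/\sqrt n$. The assumption on $n$ ensures that $\tau,h\le1/2$.

**The instance.** Split the labels into halves $A$ and $B$. With probability $1/2$, the instance is a point $x_0\notin[0,1]$ whose relevant labels are $A$. Otherwise it is uniform on $[0,1]$, and all labels are relevant. The class contains two kinds of functions.

- The two *good* functions are $\pm\tau\,\mathbf 1[x=x_0]$.
- The *bad* functions vanish at $x_0$ and equal $e+h\mathbf 1_E$ on $[0,1]$, where $e\in\{0,1\}$ and $E$ is finite.

Then $\mathfrak R_n(\mathcal F)\le2/\sqrt n+h=(M+2)/\sqrt n$.

The clean risk is $\frac12\sum_{j\in A,\,k\in B}(1-f_j(x_0)+f_k(x_0))$. So a classifier with $N(f)$ bad coordinates has excess risk at least $q\tau N(f)/4$.

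**The unbiased empirical risk.** Denote it by $\widetilde R$. Let $f^\circ$ be $f$ with every set $E$ made empty. Define

$$
U_{jk}=\frac1n\sum_{i:\,x_i=x_0}Z_{ij}(1-Z_{ik}),\qquad U_{jk}'=\frac1n\sum_{i:\,x_i\ne x_0}Z_{ij}(1-Z_{ik}).
$$

Since $|Z_{ij}|$ and $|1-Z_{ij}|$ are at most $\kappa$, we have $\mathbb E|U_{jk}|\le1/2+\tau\le1$ and $\mathbb E|U_{jk}'|\le\tau$. Hence

$$
\mathbb E\sup_f|\widetilde R(f^\circ)-\widetilde R(0)|\le\sum_{j\ne k}\mathbb E\big(2\tau|U_{jk}|+|U_{jk}'|\big)\le3q^2\tau . \tag{13}
$$

At most $2qN(f)$ ordered pairs involve a bad coordinate, so

$$
|\widetilde R(f)-\widetilde R(f^\circ)|\le2qN(f)\kappa^2h=2Mq\tau N(f). \tag{14}
$$

**A classifier that fits the noise.** The sample points in $[0,1]$ are almost surely distinct. So there is a classifier $f'$, with all coordinates bad, such that at these points

$$
f_j'(x_i)=1+h(1-\tilde y_{ij})\quad(j\in A),\qquad f_k'(x_i)=h\tilde y_{ik}\quad(k\in B).
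$$

Put $\zeta=\kappa\rho(1-\rho)$, so that $\zeta\ge\kappa/5\ge8$. A relevant label satisfies

$$
\mathbb EZ_j=1,\qquad\mathbb E[Z_j\tilde y_j]=1-\rho+\zeta,\qquad\mathbb E[(1-Z_j)\tilde y_j]=-\zeta .
$$

Consider the change in corrected loss from $(f')^\circ$ to $f'$ at one such point. For $(j,k)\in A\times B$, the hinge changes by $h\tilde y_j\tilde y_k$, so the expected change is at most $-h\zeta^2$. For every other ordered pair, the hinge stays on its linear part, and the expected change is at most $h\zeta$. Therefore

$$
\mathbb E\big[\widetilde R(f')-\widetilde R((f')^\circ)\big]\le\frac{hq^2}2\Big(\zeta-\frac{\zeta^2}4\Big)\le-\frac{Mq^2\tau}{400}=-12q^2\tau . \tag{15}
$$

**Conclusion.** Since $\widetilde R(\tilde f)\le\widetilde R(f')$, the bounds (13)–(15) give

$$
-2Mq\tau\,\mathbb EN(\tilde f)\le6q^2\tau-12q^2\tau .
$$

So $\mathbb EN(\tilde f)\ge q/1600$, and the expected excess risk is at least $q^2\tau/6400$. Dividing by $\binom q2\le q^2/2$ proves the theorem. ∎

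## E Proof for Proposition 1

Fix a subgradient selection $\phi'$ with $|\phi'|\le K$. For the unnormalized loss, use the following stochastic gradient in $w_j$:

$$
G_j=x\Big[Z_j\sum_{k\ne j}(1-Z_k)\,\phi'(f_j(x)-f_k(x))-(1-Z_j)\sum_{k\ne j}Z_k\,\phi'(f_k(x)-f_j(x))\Big].
$$

The expectation of $G=(G_1,\dots,G_q)$ is a subgradient of the clean risk, which is convex.

Given $(x,y)$, each of the two sums is independent of $Z_j$ and has second moment at most
$$
K^2\Big(q^2+\sum_kv_k\Big)\le K^2q^2\lambda .
$$
Both $Z_j$ and $1-Z_j$ have second moment at most $1+v_j$. Hence $\mathbb E\|G\|_2^2\le\Gamma^2$, where $\Gamma^2=4K^2q^3\nu\lambda$.

The parameter set lies in a ball of radius $D=W\sqrt q$. Start at $0$ and use the step size $D/(\Gamma\sqrt n)$. The standard bound for projected stochastic gradient descent [10] shows that the average iterate has expected excess risk at most

$$
\frac{D\Gamma}{\sqrt n}=2KWq^2\sqrt{\frac{\nu\lambda}n}.
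$$

Dividing by $\binom q2\ge q^2/4$ proves the claim. ∎
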